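# The Worst-Case Cost of Moving Windows in Gaussian Minimum-Variance Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Portfolio problems are often sampled by sliding a window of Δ days along a price history. The resulting N scenarios contain only about N/Δ disjoint periods, which may be far fewer than the number M of assets. We ask how much true risk the solution of the sample average approximation then carries. We assume that daily returns are iid Gaussian and add over the window, that M/N stays below a constant less than one, and that N/Δ → ∞. We determine the worst ratio of the solution's variance to the optimal variance, over all positive definite covariance matrices and all closed convex feasible sets that are fixed in advance and exclude the zero portfolio. If also M/N → 0, the solution's standard deviation is asymptotically at most κ times the optimal one, where κ is an explicit constant with 2 < κ ≤ 16/7. When N/Δ ≪ M ≪ N the constant is sharp, even for long-only portfolios in a single-index market. With one linear equality as the only constraint, the variance ratio tends to 2 in that regime, and to 2πq/sin(πq) when M/N → q ∈ (0,1) and Δ → ∞.

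**Key words.** Variance minimization, sample average approximation, overlapping returns, Gaussian min-max theorem.

## 1 Introduction

An investor who measures risk over a month or a year seldom has many disjoint periods of relevant data. A common remedy is to start a new period on every trading day. Xu and Zhang [15] do this when testing their sample average approximation (SAA) method for mean-variance optimization: they select among 18 stocks using 300 returns from a moving window of 30 days. These data contain ten disjoint windows, too few to give a nonsingular covariance matrix. The convergence theory of [15] admits dependent samples, but it keeps the number of assets fixed while the sample grows. It therefore leaves open what such a portfolio is worth when the assets outnumber the disjoint periods.

We study this question for the pre-tax model. Let $r_1,\dots,r_T\in\mathbb R^M$ be daily returns, where $T=N+\Delta-1$, and put $\xi^i=r_i+\dots+r_{i+\Delta-1}$ for $i=1,\dots,N$. The true problem is

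$$\min_{x\in X}\ \phi(x):=\operatorname{Var}[x^T\xi^1], \tag{1.1}$$

where $X$ collects the budget, sign and return constraints on the risky holdings. With $\bar\xi=N^{-1}\sum_i\xi^i$, the SAA problem is

$$\min_{x\in X}\ \phi_N(x):=\frac1{N-1}\sum_{i=1}^N\big(x^T\xi^i-x^T\bar\xi\big)^2. \tag{1.2}$$

We denote its solution by $x^N$ and define the *loss* of a portfolio as

$$\mathcal L(x):=\phi(x)\big/\min_X\phi .$$

Put $n=N/\Delta$. For long windows, overlap reduces the variance of a scalar variance estimator by only one third (Lo and MacKinlay [10]). This suggests an effective sample size of $3n/2$, and a breakdown of (1.2) when $M$ reaches that size.

We show that no breakdown occurs. Suppose that daily returns are iid Gaussian, $n\to\infty$ and $M/N\to0$. Then for all deterministic closed convex sets $X\not\ni0$,

$$\mathcal L(x^N)\le\kappa^2+o_P(1),\qquad 2<\kappa\le 16/7,$$

and $\kappa^2$ is best possible when $M/n\to\infty$. The bound does not come from uniform convergence of the objective. Indeed, on a hyperplane with $M/n\to\infty$, the optimal value of (1.2) is a vanishing fraction of that of (1.1).

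The closest earlier results concern linear equality constraints. For independent Gaussian scenarios the loss is asymptotically $1/(1-M/N)$; see Pafka and Kondor [12]. El Karoui [4, 5] treats elliptical and correlated observations with $M$ proportional to $N$. The spectral expression for the loss on a hyperplane also gives the variance of minimum-norm interpolation, which is studied without proportionality by Bartlett et al. [1] and Cheng and Montanari [3]. In that setting Mallinar et al. [11] obtain the factor 2 for eigenvalues of order $j^{-2}$. We do not claim that expression as new. For long-only portfolios, Jagannathan and Ma [7] explain why sign constraints often reduce estimation error, and Kondor, Papp and Caccioli [9] give a replica calculation for independent scenarios.

Our results go further in three respects.

(a) We find the exact worst case over all closed convex feasible sets (Theorem 3.1). A hyperplane is a worst set if $\Delta=1$, but not if $\Delta\ge2$.

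(b) For $M\ll N$ we bound this worst case by a constant independent of the window length. For $n\ll M\ll N$ we show that long-only portfolios approach the bound (Theorem 4.1).

(c) We evaluate the loss on a hyperplane for long windows, which gives the formula $2\pi q/\sin\pi q$ (Theorem 4.2).

The main tool is Gordon's inequality [6] in the convex form of Thrampoulidis, Oymak and Hassibi [13]. Koehler et al. [8] used this tool with strongly anisotropic spectra. All our results assume Gaussian returns that add over the window, so the compounding and taxation in [15] are not covered.

Section 2 replaces (1.2) by a problem involving one random vector, and Section 3 derives the worst-case loss. Section 4 treats long windows, serial dependence and a sampled return constraint. Section 5 lists some numerical values.

We write $\|\cdot\|$ for the Euclidean and operator norms and $a_+=\max(a,0)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. For a function $f$ and a set $S$ we put $f(S)=\inf_Sf$.

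## 2 Gaussian comparison

### 2.1 Reformulation

**Assumption 2.1**

(a) The $r_t$ are iid $\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite.

(b) $X$ is a deterministic, nonempty, closed convex set and $0\notin X$.

(c) $2\le M\le(1-\epsilon)N$ for a fixed $\epsilon\in(0,1)$.

We call an event *likely* if its probability is at least $1-ce^{-\beta n}$, where $c,\beta>0$ depend only on $\epsilon$ and on the tolerances in the event. By enlarging $c$, we may always assume that $n$ is large.

Write $\Sigma=GG^T$ with $G$ square, and $r_t=\mu+Gz_t$. Let $Z$ be the standard Gaussian $T\times M$ matrix with rows $z_t^T$. Let $A$ be the $N\times T$ matrix with $A_{it}=1$ for $i\le t<i+\Delta$ and zeros elsewhere. Put

$$B=\Delta^{-1}(I-N^{-1}\mathbf 1\mathbf 1^T)A,\qquad W=B^TB.$$

Then $\|B\|\le1$ and $B\mathbf 1=0$. With $v=G^Tx$,

$$\phi(x)=\Delta\|v\|^2,\qquad \phi_N(x)=\frac{\Delta^2}{N-1}\Phi(v)^2,\qquad \Phi(v):=\|BZv\|. \tag{2.1}$$

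Since $B$ has rank $N-1\ge M$, the solution $x^N$ exists and is unique almost surely.

Let $K=G^TX$, rescaled so that its point $e$ of least norm has $\|e\|=1$. The loss of $v\in K$ is then $\|v\|^2$, and $v^Te\ge1$ on $K$.

Let $g\in\mathbb R^T$ and $h\in\mathbb R^M$ be independent standard Gaussian vectors. For $\omega\in\mathbb R$ and $v\ne0$ define

$$\hat\psi(\omega)=\max_{y\in\mathcal E}\big(g^Ty-\omega\|y\|\big),\qquad \Gamma(v)=\|v\|\,\hat\psi\big(h^Tv/\|v\|\big),$$

where $\mathcal E=\{B^Tu:\|u\|\le1\}$. The function $\hat\psi$ is nonincreasing and 1-Lipschitz.

Since $\Phi(v)=\max_{y\in\mathcal E}y^TZv$, the Gaussian min-max theorem [13] states that for compact $S$ and real $a$,

$$\begin{aligned}
\operatorname{Prob}\{\Phi(S)<a\}&\le2\operatorname{Prob}\{\Gamma(S)\le a\},\\
\operatorname{Prob}\{\Phi(S)>a\}&\le2\operatorname{Prob}\{\Gamma(S)\ge a\}\quad\text{if $S$ is convex.}
\end{aligned}\tag{2.2}$$

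Both inequalities extend to closed $S$ by intersecting with increasing balls.

### 2.2 A deterministic profile

For $s\ge0$ and $k=1,2$ put

$$F(\theta)=\Big(\frac{\sin\Delta\theta}{\Delta\sin\theta}\Big)^2,\qquad m_k(s)=\frac N\pi\int_0^\pi\Big(\frac{sF}{1+sF}\Big)^kd\theta,\qquad R(s)=\frac{m_1}{m_1-m_2},$$

with $R(0)=1$. Each $m_k$ increases from $0$ to $N$. Moreover $sm_1'=m_1-m_2$ and $m_1'(0)=n$.

**Lemma 2.1** *Let $L\ge1$. For $0<s\le L\Delta^2$, with constants depending only on $L$,*

$$m_1\asymp m_1-m_2\asymp n\min(s,\sqrt s),\qquad m_2\asymp n\min(s^2,\sqrt s). \tag{2.3}$$

*For all $s\ge0$,*

$$\sqrt{m_2/N}\ \ge\ m_1/N\ \ge\ 1-(1+s/\Delta^2)^{-1/2}. \tag{2.4}$$

**Proof.** By symmetry it suffices to integrate over $[0,\pi/2]$. Divide this range into $\Delta$ equal intervals. On the $j$th interval $F\le4/j^2$, and on half of it $F\ge2/(\pi j)^2$. Hence $m_k\le n\sum_j\min(1,4s/j^2)^k$, which gives the upper bounds.

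For the lower bounds use $j=1$ if $s\le1$. Otherwise use the indices $j\in[J/2,J]$, where $J=\min(\lfloor\sqrt s\rfloor,\Delta)\asymp\sqrt s$. On half of each such interval $sF\asymp1$.

Finally, (2.4) follows from Jensen's inequality and $F\ge\Delta^{-2}\sin^2\Delta\theta$. ∎

Using (2.4), fix $L=L(\epsilon)\ge1$ such that $m_2(L\Delta^2/2)\ge(1-\epsilon/4)N$. By (2.3), $R\le C(\epsilon)$ on $[0,L\Delta^2]$.

Define $\psi$ on $[0,\sqrt N)$ parametrically by

$$\omega(s)=\sqrt{m_2(s)},\qquad \psi(\omega(s))=\sqrt{m_1'(s)}.$$

We regard $R$, $m_1$ and $m_2$ as functions of $\omega$ when convenient. Put $\bar\omega=\sqrt{(1-\epsilon/2)N}$.

**Lemma 2.2** *The function $\psi$ is decreasing, convex and 1-Lipschitz, with $\psi(0)=\sqrt n$ and*

$$-\omega\psi'/\psi=R-1. \tag{2.5}$$

*For $\omega>0$ we have $\psi''>0$ if $\Delta\ge2$, and $\psi''=0$ if $\Delta=1$. On $[0,\bar\omega]$, $\log\psi$ is Lipschitz with constant $C(\epsilon)/\sqrt n$.*

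**Proof.** Since $m_2'=-sm_1''$, we have $\psi'=-\omega/(s\psi)$, which gives (2.5). Also

$$\psi'^2=\frac{\int F^2(1+sF)^{-2}\,d\theta}{\int F(1+sF)^{-2}\,d\theta}\le1. \tag{2.6}$$

This is the mean of $F$ under the density proportional to $F(1+sF)^{-2}$. Its derivative in $s$ is the covariance of $F$ and $-2F/(1+sF)$ under that density. The covariance is negative unless $F$ is constant, which happens exactly when $\Delta=1$. This proves the claims about $\psi''$.

Lastly, $\psi+\omega\ge\sqrt n$ and $(\psi+\omega)|\psi'|/\psi=|\psi'|+R-1\le R$. ∎

**Lemma 2.3** *For every $\delta>0$ it is likely that $|\hat\psi/\psi-1|\le\delta$ throughout $[0,\bar\omega]$.*

**Proof.** Let $\lambda_i$ be the eigenvalues of $W$, and put $p_i=s\lambda_i/(1+s\lambda_i)$. We first show that

$$\Big|\sum_ip_i^k-m_k\Big|\le4(1+m_1/n),\qquad k=1,2. \tag{2.7}$$

Let $\chi:[0,1]\to[0,1]$ be increasing and concave with $\chi(0)=0$. Let $\bar\chi$ be the mean of $\chi(F)$ over $[0,\pi]$, and put $V=AA^T/\Delta^2$. Then $V=\pi^{-1}\int_0^\pi Fww^*d\theta$, where $w=(e^{2\mathrm ij\theta})_{j=1}^N$. For a unit eigenvector $u$ of $V$, the function $|u^*w|^2/\pi$ is a probability density. Applying Jensen's inequality and summing over an orthonormal eigenbasis gives the Berezin–Lieb type bound $\operatorname{tr}\chi(V)\ge N\bar\chi$.

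For an upper bound, let $U$ be the unitary matrix with $(Uz)_t=z_{t+1}$ for $t<T$ and $(Uz)_T=e^{\mathrm i\alpha}z_1$. The first $N$ rows of $P=\Delta^{-1}\sum_{j=0}^{\Delta-1}U^j$ form $A/\Delta$. Thus $V$ is a principal submatrix of $PP^*$, whose eigenvalues are $F((\alpha+2\pi j)/(2T))$ for $0\le j<T$. Interlacing and averaging over $\alpha\in[0,2\pi)$ give $\operatorname{tr}\chi(V)\le T\bar\chi$.

Now $BB^T$ is the compression of $V$ to $\mathbf 1^\perp$. Interlacing once more,

$$N\bar\chi-1\le\operatorname{tr}\chi(W)\le(1+1/n)N\bar\chi .$$

Taking $\chi(\lambda)=1-(1+s\lambda)^{-k}$ for $k=1,2$ proves (2.7).

Next let $a=sW(I+sW)^{-1}g$ and $\hat\omega(s)=\|a\|$. For $y=B^Tu\in\mathcal E$,

$$g^Ty-\|a\|\|y\|\le(g-a)^Ty\le\|B(g-a)\|.$$

Equality holds when $u$ is the unit vector along $B(g-a)$, because $y$ is then a positive multiple of $a$. In an eigenbasis of $W$ we therefore have

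$$\hat\omega(s)^2=\sum_ip_i^2g_i^2,\qquad s\,\hat\psi(\hat\omega(s))^2=\sum_ip_i(1-p_i)g_i^2. \tag{2.8}$$

Take $\delta$ small, and consider the points $s_j=\delta(1+\delta)^j\le L\Delta^2$, $j\ge0$. By (2.3) and (2.7), the means of the two sums at $s_j$ equal $m_2$ and $m_1-m_2$, up to relative error $O_{\epsilon,\delta}(1/n)$. Both means are at least $c(\epsilon,\delta)n\sqrt{s_j}$. Their coefficients lie in $[0,1]$, so Bernstein's inequality [14] bounds the probability of a relative deviation $\delta/2$ by $2\exp(-c'n\sqrt{s_j})$. Summing over $j$, it is likely that all the ratios

$$\hat\omega(s_j)/\omega(s_j),\qquad \hat\psi(\hat\omega(s_j))/\psi(\omega(s_j))$$

lie within $\delta$ of one.

On this event the last $\hat\omega(s_j)$ exceeds $\bar\omega$. Also $\omega(s_{j+1})\le(1+\delta)\omega(s_j)$. By (2.5), $\log\psi$ is $C(\epsilon)$-Lipschitz in $\log\omega$ over this range. Monotonicity of $\hat\psi$ now gives $\hat\psi/\psi=1+O_\epsilon(\delta)$ on $[\hat\omega(s_0),\bar\omega]$.

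The remaining interval has length at most $2\delta\sqrt n$, since $m_2(s)\le s^2n$. The same estimate holds there because both functions are 1-Lipschitz and $\psi(0)=\sqrt n$. Rescaling $\delta$ finishes the proof. ∎

Let $\tilde h$ be the projection of $h$ on $e^\perp$, rescaled to length $\sqrt M$. Our substitute for $\Phi$ is

$$f(v)=\|v\|\,\psi\big((\tilde h^Tv)_+/\|v\|\big).$$

**Proposition 2.1** *Let Assumption 2.1 hold. For each deterministic nonempty closed set $S\subset\{\|v\|\ge1\}$ there is a number $\ell(S)$ such that, for every $\delta>0$, the events*

$$|\log f(S)-\ell(S)|\le\delta,\qquad \log\Phi(S)\ge\ell(S)-\delta,\qquad \log\Phi(K)\le\ell(K)+\delta$$

*are likely.*

**Proof.** Let $f_h(v)=\|v\|\psi(\min\{(h^Tv)_+/\|v\|,\bar\omega\})$, so that $f=f_{\tilde h}$. By Lemma 2.2, $\log f_h(S)$ is $C/\sqrt n$-Lipschitz in $h$. Put $\ell(S)=\mathbb E\log f_h(S)$. By Gaussian concentration [14], it is likely that

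$$|\log f_h(S)-\ell(S)|\le\delta,\qquad \|h-\tilde h\|\le\delta\sqrt n,\qquad \|h\|\le\bar\omega .$$

After rescaling $\delta$, this gives the first claim.

Intersect these events with that of Lemma 2.3. Since $\hat\psi$ is nonincreasing, $\Gamma\ge(1-\delta)f_h$ everywhere. If $v\in K$ and $h^Tv\ge0$, then $\Gamma(v)\le(1+\delta)f_h(v)$. If $v\in K$ and $h^Tv<0$, then

$$\Gamma(e)\le\hat\psi(0)+|h^Te|\le(1+2\delta)\sqrt n\le(1+2\delta)f_h(v).$$

Hence $\Gamma(K)\le(1+2\delta)f_h(K)$. The other two claims follow from (2.2). ∎

**Remark 2.1** Call $x\in X$ *$\eta$-optimal* if $\phi_N(x)\le(1+\eta)\min_X\phi_N$. Suppose that a deterministic closed set $S\subset K$ satisfies $f(S)\ge(1+\eta)f(K)$ with probability at least $1/2$. For any fixed $\delta$ and large $n$, the proposition gives $\ell(S)\ge\ell(K)+\log(1+\eta)-2\delta$. Taking $\delta$ small, it is likely that $\Phi(S)>(1+\eta/2)\Phi(K)$. In that case $S$ contains no $\eta$-optimal point.

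## 3 Convergence analysis

Let $s_M$ solve $m_1(s_M)=M$, and define

$$\Lambda=\max_{0\le s\le s_M}R(s)^2\Big(1-\frac{m_2(s)}M\Big). \tag{3.1}$$

The expression being maximized equals $R(s_M)$ at $s=s_M$. Both $\Lambda$ and $R(s_M)$ depend only on $\Delta$ and $M/N$.

**Lemma 3.1** *We have $R^2(1-\omega^2/M)\le\Lambda$ for all $\omega\in[0,\sqrt M]$. If $\Delta=1$, then $\Lambda=R(s_M)=1/(1-M/N)$. If $\Delta\ge2$, then $\Lambda>R(s_M)$.*

**Proof.** Differentiating (2.5) gives $\omega\,dR/d\omega=R(R-1)-\omega^2\psi''/\psi$. Hence, for $0<\omega<\sqrt M$,

$$\frac{d\log\big(R\sqrt{1-\omega^2/M}\big)}{d\log\omega}=\Big[\frac{m_2}{m_1-m_2}-\frac{m_2}{M-m_2}\Big]-\frac{\omega^2\psi''}{R\psi}.$$

The bracket has the sign of $M-m_1$. The claims follow from Lemma 2.2 and from the identity $m_2=m_1^2/N$, valid when $\Delta=1$. ∎

**Theorem 3.1** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. There are $c,\beta,\eta>0$, depending only on $\epsilon$ and $\delta$, for which each conclusion below holds with probability at least $1-ce^{-\beta N/\Delta}$.*

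(i) *Every $\eta$-optimal $x$ satisfies $\mathcal L(x)\le(1+\delta)\Lambda$.*

(ii) *If $X$ is a hyperplane, every $\eta$-optimal $x$ satisfies $|\mathcal L(x)/R(s_M)-1|\le\delta$. Moreover, $\min_X\phi_N/\min_X\phi$ lies within a factor $1\pm\delta$ of $M/(ns_M)$.*

(iii) *For each $\Sigma$, a suitable set $X$ satisfying Assumption 2.1(b) gives $\mathcal L(x^N)\ge(1-\delta)\Lambda$.*

**Proof.** It suffices to obtain errors $O(\delta)$. We use Remark 2.1 in each part.

*Part (i).* Let $v\in K$ with $\|v\|\ge(1+\delta)\sqrt\Lambda$. If $\tilde h^Tv\le0$, then $f(v)\ge(1+\delta)f(e)$.

Otherwise consider $v_t=(1-t)e+tv\in K$ for $0<t\le1$. Put

$$\rho_t=\|v_t\|,\qquad c_t=v_t^Te/\rho_t,\qquad \omega_t=\tilde h^Tv_t/\rho_t .$$

Because $\tilde h\perp e$, we have $c_t^2+\omega_t^2/M\le1$ and

$$\frac{d\log\rho_t}{d\log t}=1-\frac{c_t}{\rho_t},\qquad \frac{d\log\omega_t}{d\log t}=\frac{c_t}{\rho_t}.$$

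By (2.5) and Lemma 3.1, with $R$ evaluated at $\omega_t$,

$$\frac{d\log f(v_t)}{d\log t}=1-\frac{Rc_t}{\rho_t}\ge1-\frac{\sqrt\Lambda}{\rho_t}\ge1-\frac1{(1+\delta)t}.$$

The last step uses $\rho_t\ge t\|v\|$, which holds because $v^Te>0$. Integrating from $t=1/(1+\delta)$ to $1$ gives

$$\log f(v)-\log f(K)\ge\log(1+\delta)-\frac\delta{1+\delta}>0 .$$

This is the gap required in Remark 2.1.

*Part (ii).* Here $K=\{v:v^Te=1\}$. The minimum of $f$ over the points of $K$ with norm $\rho\ge1$ is $E(\rho)=\rho\psi(\omega)$, where $\omega^2=M(1-\rho^{-2})$. By (2.5),

$$\frac{d\log E}{d\log\rho}=1-(R-1)\frac{M-m_2}{m_2}=\frac{m_1-M}{m_1-m_2}. \tag{3.2}$$

This has the sign of $\rho-\rho_M$, where $\rho_M^2=R(s_M)\le C(\epsilon)$.

Put $u=|\rho^{-2}-\rho_M^{-2}|\le1$, so that $|m_2-m_2(s_M)|=Mu$. Since $0\le m_2'\le2m_1'$, we get $|m_1-M|\ge Mu/2$. The absolute value of (3.2) is therefore at least $|m_1-M|/m_1\ge u/3$.

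Integration gives $E(\rho)\ge(1+\eta)E(\rho_M)$ whenever $|\rho^2/\rho_M^2-1|\ge\delta$, with $\eta=\eta(\epsilon,\delta)>0$. This proves the first assertion. The second follows from $f(K)^2=E(\rho_M)^2=M/s_M$, Proposition 2.1 and (2.1).

*Part (iii).* Fix $\omega\in(0,\sqrt M]$ and evaluate $R$ there. Convexity of $\psi$ and (2.5) give the tangent bound

$$f(v)\ge\psi(\omega)\Big[R\|v\|-(R-1)\frac{(\tilde h^Tv)_+}\omega\Big]. \tag{3.3}$$

Choose the $\omega$ attaining (3.1). It is positive because $\Lambda>1$. Put $\alpha=\arcsin(\omega/\sqrt M)$ and $\rho=(1-\delta)\sqrt\Lambda$, and note that $R\cos\alpha=\sqrt\Lambda$.

If $\rho\cos\alpha\le1$, then $\rho^2\le(1-m_2(s_M)/M)^{-1}=R(s_M)$. A hyperplane then suffices, by (ii).

Otherwise fix a unit vector $e$ and take $X=G^{-T}K$, where

$$K=\Big\{ae+z:\ z\perp e,\ \ a\ge1+(\rho\cos\alpha-1)\tau,\ \ \tau=\frac{\|z\|}{\rho\sin\alpha}\Big\}.$$

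This set is closed and convex, and its point of least norm is $e$. It contains $\rho(e\cos\alpha+\tilde h\sin\alpha/\sqrt M)$, so $f(K)\le\rho\psi(\omega)$.

For $v=ae+z\in K$,

$$(\tilde h^Tv)_+\le\tau\rho\omega,\qquad \|v\|\ge a\cos\alpha+\|z\|\sin\alpha\ge(1-\tau)\cos\alpha+\tau\rho .$$

Thus (3.3) gives $f(v)\ge\psi(\omega)[(1-\tau)\sqrt\Lambda+\tau\rho]$. If $\|v\|\le(1-\delta)\rho$, the lower bound on $\|v\|$ forces $\tau\le1-\delta$. Then $f(v)\ge(1+\delta^2)f(K)$, and Remark 2.1 excludes all such $v$. ∎

With independent scenarios, therefore, no convex constraint raises the asymptotic loss above the classical value $1/(1-M/N)$. For every fixed $\Delta\ge2$ and fixed $M/N\in(0,1)$, some convex constraint gives a strictly larger loss than a hyperplane does.

## 4 The portfolio selection problem with long windows

For long windows the relevant functions are

$$I_k(s)=\frac1\pi\int_{-\infty}^\infty\Big(\frac{s\sin^2x}{x^2+s\sin^2x}\Big)^kdx,\qquad R_\infty=\frac{I_1}{I_1-I_2},\qquad \kappa=\sup_{s>0}R_\infty(s).$$

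**Lemma 4.1** *We have $2<\kappa\le16/7$. As $s\to\infty$, $R_\infty(s)\to2$ and $I_1(s)\sim2\sqrt s/\pi$.*

The proof is given in the appendix.

**Lemma 4.2** *If $\Delta\to\infty$ and $0<s=o(\Delta^2)$, then $m_1(s)\sim nI_1(s)$ and $R(s)\sim R_\infty(s)$.*

**Proof.** Write $m_1/n$ and $(m_1-m_2)/n$ as integrals over $x=\Delta\theta\in[0,\pi\Delta/2]$. On $x\le\delta\Delta$, their integrands agree with those of $I_1$ and $I_1-I_2$ up to a factor $1+O(\delta^2)$. The range $x>\delta\Delta$ contributes $O(s/(\delta\Delta))=o(\min(s,\sqrt s))$ to each of the four integrals. Apply (2.3) and let $\delta\to0$. ∎

**Theorem 4.1** *Let Assumption 2.1(a) and (b) hold.*

(i) *For every $\delta>0$ there are $q_0,c,\beta>0$, depending only on $\delta$, such that whenever $2\le M\le q_0N$,*

$$\operatorname{Prob}\{\mathcal L(x^N)>\kappa^2+\delta\}\le ce^{-\beta N/\Delta}.$$

(ii) *Let $n\to\infty$, $M/n\to\infty$ and $M/N\to0$, and let $X=\{x\ge0:\sum_jx_j=1\}$. For every $\delta>0$ there are single-index covariance matrices for which $\operatorname{Prob}\{\mathcal L(x^N)\ge\kappa^2-\delta\}\to1$.*

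**Proof.** *Part (i).* Consider any sequence with $M/N\to0$ and $0<s\le s_M$. By (2.4), $s/\Delta^2\to0$. Along a subsequence with $\Delta$ bounded, $s\to0$ and $R(s)\le1+s\to1$. Along a subsequence with $\Delta\to\infty$, Lemma 4.2 gives $\limsup R(s)\le\kappa$. Hence $\Lambda\le\kappa^2+\delta/2$ for all $\Delta$ once $M/N$ is small enough. Now apply Theorem 3.1(i).

*Part (ii).* The hypotheses imply $\Delta\to\infty$. Fix $\rho\in(1,\kappa)$, and fix $s$ with $R_\infty(s)>\rho$. Put $\omega=\omega(s)$ and $R=R(s)$. Then $R\to R_\infty(s)$ and $\omega^2\asymp n=o(M)$. Define

$$u=\sqrt{2\log(M/\omega^2)}\to\infty,\qquad \sigma=\rho\omega/u .$$

Let the columns of $G^T$ be $e_1$ and $\rho e_1+\sigma e_j$ for $j=2,\dots,M$, where the $e_j$ are the coordinate vectors. Thus asset 1 is the index, and every other asset has beta $\rho$ and idiosyncratic volatility $\sigma$. The true optimum is $e=e_1$.

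We have $\|h-\tilde h\|=O_P(1)=o_P(\omega)$ and

$$\mathbb E\sum_j(h_j-u)_+^2\le Me^{-u^2/2}u^{-3}=o(\omega^2).$$

For $v=G^Tx\in K$ put $\tau=1-x_1$. Using $h_j\le u+(h_j-u)_+$ and the Cauchy–Schwarz inequality, we obtain, uniformly on $K$,

$$(\tilde h^Tv)_+\le\tau\rho\omega+o_P(\omega)\|v\|,\qquad \|v\|\ge1-\tau+\tau\rho. \tag{4.1}$$

The number of $j\ge2$ with $h_j\ge u-1$ is binomial, with mean of order $\omega^2e^u/u\gg\omega^2\gg\sigma^2$. The equally weighted portfolio of these assets therefore has $\|v\|=\rho+o_P(1)$ and $\tilde h^Tv\ge(1-o_P(1))\rho\omega$. By (2.5),

$$f(K)\le(\rho+o_P(1))\psi(\omega).$$

Now fix $\delta'\in(0,\rho-1)$. If $v\in K$ and $\|v\|\le\rho-\delta'$, then $1-\tau\ge\delta'/(\rho-1)$. By (3.3) and (4.1),

$$\frac{f(v)}{\psi(\omega)}\ge(1-\tau)R+\tau\rho-o_P(1)\ge\rho+\frac{\delta'(R-\rho)}{\rho-1}-o_P(1).$$

Remark 2.1 gives $\mathcal L(x^N)>(\rho-\delta')^2$ with probability tending to one. Choose $\rho$ close to $\kappa$ and $\delta'$ small. ∎

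When short sales are allowed and only one linear equality is imposed, the limiting loss does not depend on $\Sigma$.

**Theorem 4.2** *Let Assumption 2.1 hold with $X$ a hyperplane, and let $\Delta\to\infty$ and $n\to\infty$. The following limits hold in probability.*

(i) *If $M/n\to\gamma\in(0,\infty)$, then $\mathcal L(x^N)\to R_\infty(s)$, where $I_1(s)=\gamma$.*

(ii) *If $M/n\to\infty$ and $M/N\to0$, then*

$$\mathcal L(x^N)\to2,\qquad \frac Mn\cdot\frac{\min_X\phi_N}{\min_X\phi}\to\frac4{\pi^2}.$$

(iii) *If $M/N\to q\in(0,1)$, then*

$$\mathcal L(x^N)\to\frac{2\pi q}{\sin\pi q}.$$

**Proof.** In (i) and (ii), (2.4) gives $s_M=o(\Delta^2)$. By Lemma 4.2, $I_1(s_M)\sim M/n$ and $R(s_M)\sim R_\infty(s_M)$. Both parts now follow from Theorem 3.1(ii) and Lemma 4.1.

For (iii) put $s=t^2\Delta^2$. If $\theta$ is uniform on $[0,\pi]$, then $(\theta,\Delta\theta\bmod\pi)$ converges in law to a pair of independent uniform variables. Therefore

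$$\frac{m_1}N\to\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{t^2\sin^2x}{\sin^2\theta+t^2\sin^2x}\,d\theta\,dx=\frac1\pi\int_0^\pi\frac{t\sin x\,dx}{\sqrt{1+t^2\sin^2x}}=\frac2\pi\arctan t .$$

If $p$ denotes the integrand of the double integral, then $p(1-p)=\frac t2\partial_tp$. The same argument thus gives $(m_1-m_2)/N\to t/(\pi(1+t^2))$. Both limits are locally uniform in $t>0$, because $m_1$ and $m_2$ are monotone.

It follows that $\sqrt{s_M}/\Delta\to\tan(\pi q/2)$ and that $(m_1-m_2)/N\to\sin(\pi q)/(2\pi)$ at $s_M$. Apply Theorem 3.1(ii). ∎

Windows are often used because daily returns are serially correlated. Also, the return constraint in [15] is itself sampled. The upper bound extends to each of these situations.

**Proposition 4.1** *Let $M\ge2$, $n\to\infty$ and $M/N\to0$. Then $\mathcal L(x^N)\le\kappa^2+o_P(1)$ in each of the following cases.*

(i) *Assumption 2.1(b) holds and $r_t=\mu+\sum_{j\ge0}G_jz_{t-j}$, with iid standard Gaussian $z_t\in\mathbb R^M$. The matrix $G=\sum_jG_j$ is invertible, and $H=\sum_jj\|G^{-1}G_j\|$ satisfies $H^2(1/\Delta+M/N)\to0$.*

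(ii) *Assumption 2.1(a) holds, $M=o(n^{3/2})$, and $X=\{x\in X_0:x^T\bar\xi\ge d\}$, where $X_0$ is deterministic, closed and convex and $d>0$. The assertion is made on the event $X\ne\emptyset$.*

In (ii) the benchmark is the least true variance under the same sampled constraint. The error in the expected return is not part of the loss.

**Proof.** Apply Proposition 2.1 to the unit sphere, on which the minimum of $f$ is $\psi(\sqrt M)$. Together with (2.3), it shows that for some constant $c_0>0$, with probability tending to one,

$$\|BZv\|\ge\frac{c_0n}{\sqrt{n+M}}\|v\|\quad\text{for all }v. \tag{4.2}$$

A perturbation of $BZ$ with norm $o_P(n/\sqrt{n+M})$ therefore changes $\Phi$ by a uniform factor $1+o_P(1)$. The perturbed minimizer is then $\eta$-optimal with probability tending to one, for any fixed $\eta$. Since Theorem 3.1(i) covers such points and $\limsup\Lambda\le\kappa^2$, it remains to identify the perturbations.

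*Part (i).* The Beveridge–Nelson decomposition [2] reads

$$G^{-1}(r_t-\mu)=z_t+\zeta_{t-1}-\zeta_t,\qquad \zeta_t=\sum_{k\ge0}\Big(\sum_{j>k}G^{-1}G_j\Big)z_{t-k}.$$

The coefficient matrices of $\zeta_t$ have total norm at most $H$. Over window $i$ the correction telescopes to $\zeta_{i-1}-\zeta_{i+\Delta-1}$. Hence $|\sqrt{\phi(x)}-\sqrt\Delta\|v\||\le2H\|v\|$, a uniform relative error $o(1)$.

The $N\times M$ matrix of corrections has expected norm at most $2H(\sqrt N+\sqrt M)$, by the standard bound for Gaussian matrices [14]. It perturbs $BZ$ by $O_P(H\sqrt N/\Delta)$, which is $o_P(n/\sqrt{n+M})$ by hypothesis.

*Part (ii).* Let $w=A^T\mathbf 1/\|A^T\mathbf 1\|$ and $w_0=\mathbf 1/\sqrt T$. The entries of $A^T\mathbf 1$ lie in $[0,\Delta]$ and sum to $N\Delta$. Thus $w^Tw_0\ge\sqrt{N/T}$ and $\|w-w_0\|^2\le2/n$.

Let $Q$ be the plane rotation taking $w$ to $w_0$, and put $Z'=QZ$. The set $X$ is determined by $w^TZ=w_0^TZ'$, which is independent of $BZ'$ because $Bw_0=0$. So Theorem 3.1 applies to $BZ'$ conditionally on $X$. Finally, $Q-I$ has rank at most two and norm at most $\sqrt{2/n}$. Therefore $\|BZ-BZ'\|=O_P(\sqrt{M/n})$, which is $o_P(n/\sqrt{n+M})$ when $M=o(n^{3/2})$. ∎

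## 5 Numerical values

Table 1 gives approximate values of the limit in Theorem 4.2(i), obtained from (A.1) and (A.2) by the midpoint rule. They are not used in any proof.

| $\sqrt s$ | 1 | 1.5 | 2.6 | 3.2 | 6 | $\infty$ |
|---|---|---|---|---|---|---|
| Assets per disjoint window, $\gamma$ | 0.63 | 1.03 | 1.78 | 2.16 | 3.90 | $\infty$ |
| Loss $R_\infty$ | 1.50 | 1.83 | 2.14 | 2.16 | 2.08 | 2 |

Table 1: The limiting loss on a hyperplane.

The values suggest that $\kappa\approx2.16$. Lemma 4.1 proves the qualitative pattern: the loss rises above 2 and then returns to it, so it is not monotone in the window length. The dimensions used in [15] give $M\Delta/N=1.8$, close to the peak, although that experiment also involves taxes, compounding and sign constraints.

## Appendix

**Proof of Lemma 4.1.** Put $t=\sqrt s$, and let $\langle\cdot\rangle$ denote the average over $x\in(0,\pi/2)$. Write

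$$b=\sin x,\qquad a=tb,\qquad y=\frac{\sinh a}b\ge t .$$

The partial fraction expansion of the cotangent gives

$$\sum_{k\in\mathbb Z}\frac{a^2}{(x+k\pi)^2+a^2}=\frac{a\sinh a\cosh a}{\sinh^2a+\sin^2x}.$$

Folding the integral for $I_1$ onto one period and using $\langle b\rangle=2/\pi$, we obtain

$$\frac{I_1}t=\Big\langle\frac{b\sinh a\cosh a}{\sinh^2a+b^2}\Big\rangle=\frac2\pi+\Big\langle\frac1{1+y^2}\Big(\frac{1-e^{-2tb}}{2b}-b\Big)\Big\rangle. \tag{A.1}$$

Since $t\,dI_1/dt=2(I_1-I_2)$, differentiating the first expression gives

$$\frac2{R_\infty}=1-\frac D{I_1},\qquad D=t^2\Big\langle\frac{y^2\cos2x-1}{(1+y^2)^2}\Big\rangle. \tag{A.2}$$

*Limits.* The last average in (A.1) is at most $(t+1)/(1+t^2)$ in absolute value, so $I_1\sim2t/\pi$. Also $|D|\le\langle t^2/(1+y^2)\rangle\le1$. Hence $R_\infty\to2$.

*Lower bound.* Substitute $x=z/t$ in the integral for $D$. The integrand, including the factor $t^2$, tends to $z^2/\sinh^2z$. It is dominated by $a^2/\sinh^2a$, where $a\ge2z/\pi$. Therefore

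$$tD\to\frac2\pi\int_0^\infty\frac{z^2}{\sinh^2z}\,dz>0 .$$

By (A.2), $R_\infty>2$ for all large $t$.

*Upper bound for $t\ge4/3$.* Both factors in the last average of (A.1) decrease in $b$, and the second is convex in $b$. By Jensen's inequality, the mean of the second factor is at least

$$\frac\pi4\big(1-e^{-4t/\pi}\big)-\frac2\pi>0 .$$

The positivity holds because $e^{-16/(3\pi)}<0.185<1-8/\pi^2$. Chebyshev's covariance inequality now gives $I_1\ge2t/\pi$.

The integrand of $D$ is negative where $\cos2x\le0$. Elsewhere $y^2\cos2x-1\le(y^2-1)\cos2x$, and

$$(1+y^2)^2=(y^2-1)^2+4y^2\ge4y|y^2-1|\ge4t|y^2-1| .$$

It follows that $D\le\frac t4\langle(\cos2x)_+\rangle=\frac t{4\pi}$. Thus $D/I_1\le1/8$, and (A.2) gives $R_\infty\le16/7$.

*Upper bound for $t\le4/3$.* Let $F_\infty(x)=\sin^2x/x^2$. Chebyshev's covariance inequality for the finite measure $F_\infty\,dx$ gives

$$R_\infty-1=s\,\frac{\int F_\infty^2(1+sF_\infty)^{-2}dx}{\int F_\infty(1+sF_\infty)^{-2}dx}\le s\,\frac{\int F_\infty^2\,dx}{\int F_\infty\,dx}=\frac{2s}3 .$$

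Hence $R_\infty\le59/27<16/7$. ∎
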